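# Vanishing Regret for Bayesian Optimisation with Variational Autoencoders: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a one-paragraph proof of the vanishing regret theorem of Grosnit et al. for Bayesian optimisation (BO) in the latent space of a retrained variational autoencoder (VAE). Instead of estimating the regret of each query, we count the queries with the pigeonhole principle. The resulting bound is deterministic and independent of the budget. The argument also shows how restrictive the assumed lower bound on the posterior variance is. We therefore add a short, self-contained proof without that bound, under the observation model that the original proof uses implicitly. Two examples show that the natural stronger readings of the theorem are false.

## 1 Introduction

VAEs make BO applicable to high-dimensional, structured inputs by moving the search to a low-dimensional latent space. When the VAE is retrained during the search, the latent objective changes from one epoch to the next, which complicates the analysis of regret. Grosnit et al. [1, Theorem 1] state that such a scheme nevertheless has sublinear cumulative regret.

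Their proof conditions on the randomness of every encoder and decoder, splits each regret term at the best observed value, and estimates the two pieces separately. It imports four lemmas on expected improvement (EI) from [2], together with confidence and information gain bounds for Gaussian processes (GPs) [3].

In this paper we show that the theorem needs none of these tools. Our contributions are:

1. A proof of the theorem under its stated assumptions, using only the pigeonhole principle and the variance of an average (Appendix A).
2. A version without the variance lower bound. It includes a term-by-term estimate that does not rely on the queries being few (Appendix B).
3. Two counterexamples that delimit what the theorem can assert (Appendix C).

## 2 Background

### 2.1 Bayesian Optimisation

Let $\mathcal Z\subset\mathbb R^d$ be bounded. The surrogate is a centred GP $F$ on $\mathcal Z$, observed with independent Gaussian noise of variance $\lambda>0$. After rescaling $\mathcal Z$, its kernel is $\mathrm k(z,z')=e^{-|z-z'|^2/2}$. A bounded domain and fixed hyperparameters are implicit in [1], which uses the information gain rate for this setting.

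Write $\mu$ and $\sigma\le1$ for the posterior mean and standard deviation. The incumbent $\xi$ is the largest observation so far; our theorems also allow it to be reset in each epoch. With $W$ standard normal and $u=\mu(z)-\xi$, the acquisition function is $\mathrm{EI}(z)=\mathbb E(u+\sigma(z)W)_+$. It satisfies

$$u\le \mathrm{EI}(z)\le u_++\sigma(z),\tag{1}$$

$$\mathrm{EI}(z)\le e^{-u^2/(2\sigma^2(z))}\quad\text{if }u\le0.\tag{2}$$

Here (1) is immediate, and (2) follows from $\mathrm{EI}(z)\le\mathbb E[W\mathbf 1\{W>|u|/\sigma(z)\}]$.

### 2.2 High-Dimensional BO with VAEs

The objective $f:\mathcal X\to\mathbb R$ has a maximiser $x^\star$. In epoch $\ell$, a decoder $g_\ell(\cdot|z)$ turns latent points into random inputs. The function seen by BO is thus

$$f_\ell(z)=\mathbb E_{x\sim g_\ell(\cdot|z)}[f(x)].$$

The loss used to train the VAE plays no role in the analysis, here or in [1].

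## 3 Algorithm & Theoretical Guarantees

Given a budget $B$, set $q=\lceil B^{2/3}\rceil$ and $L=\lceil B^{1/3}\rceil$. The scheme starts from $N_0$ labelled points and a threshold $\tau\in(0,1)$.

> **Algorithm 1** (from [1]). For $\ell=1,\dots,L$:
>
> 1. Retrain the VAE and encode all labelled data.
> 2. Repeat at most $q$ times:
>    - Fit the GP and let $\hat z$ maximise EI.
>    - If $\mathrm{EI}(\hat z)<\tau$, end the epoch.
>    - Otherwise decode $\hat z$, evaluate $f$ with noise, and add the result to the data.

If epoch $\ell$ makes the queries $\hat z_{\ell,1},\dots,\hat z_{\ell,T_\ell}$, the cumulative regret is

$$\mathrm{Reg}_{L,q}=\sum_{\ell=1}^L\sum_{j=1}^{T_\ell}\big(f(x^\star)-f_\ell(\hat z_{\ell,j})\big).$$

In [1] the inner sum is written up to $q$, and the proof applies $\mathrm{EI}\ge\tau$ to every term. That is the case $T_\ell=q$ of this definition. We place no restriction on $T_\ell\le q$.

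**Assumptions:** Appendix A.1 states the hypotheses of [1]. Assumption 1 concerns the objective and the noise. Assumption 2 keeps $\sigma$ between two positive constants. Assumption 3 says that from some epoch $\tilde\ell$ onwards, a latent point $z'_\ell$ decodes to $x^\star$ with probability at least $1-\Upsilon(\ell)$.

**Theorem 1.** *Under Assumptions 1–3 there is a constant $C$, independent of $B$, such that $0\le\mathrm{Reg}_{L,q}\le C$ on every run. In particular, for every $\delta\in(0,1)$, $\lim_{B\to\infty}\mathrm{Reg}_{L,q}/B=0$ with probability at least $1-\delta$.*

The last sentence is the theorem of [1]. It holds because a large data set in a bounded domain contains a dense cluster, where the posterior variance is small. Assumption 2 therefore caps the number of queries, and it cannot hold on a run that spends a large budget in full. This makes it natural to ask for a proof without it.

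For that purpose we need Assumption 4, which says that the GP's data, including the re-encoded points, are unbiased observations of $f_\ell$. It is not listed in [1], but the proof there relies on it when applying confidence bounds.

**Theorem 2.** *Let Assumptions 1 and 4 hold and fix $\delta\in(0,1)$. With probability at least $1-\delta$, both of the following hold as $B\to\infty$.*

*(a) Suppose that Assumption 3 holds. Suppose also that, for a constant $\kappa$, every query $\hat z$ of an epoch $\ell\ge\tilde\ell$ satisfies $\sigma(z'_\ell)\le\kappa\,\sigma(\hat z)$ when it is selected. Then*

$$\mathrm{Reg}_{L,q}\le 2G_f\,q\Big(\tilde\ell+\sum_{\ell\le L}\Upsilon(\ell)\Big)+O\big(B^{2/3}\log^{d+3/2}B\big)=o(B),$$

*where $G_f$ bounds $|f|$. This remains true if $\tau$ decreases polynomially in $B$.*

*(b) With no further hypothesis, $\mathrm{Reg}_{L,q}=O\big(\tau^{-2}B^{1/3}\log^{2d+3}B\big)$.*

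Assumption 2 implies the ratio condition in (a), but that condition also lets the variances tend to zero. Part (a) bounds each summand separately, so it covers epochs of full length $q$. It recovers the rate given in the appendix of [1], with one logarithm fewer. Part (b) shows that, for a fixed threshold, Assumptions 2 and 3 can both be dropped.

## 4 Related Work

**Regret of VAE BO:** We know of no proof of Theorem 1 other than that of [1]. Long et al. [4] study a different question, the simple regret under a fixed VAE.

**Regret of EI:** The threshold rule, and its use through (2), come from Nguyen et al. [2]. Their Lemma 7 is applied in [1] to sum posterior variances at a point that need not be queried. Tran-The et al. [5] report an error in that lemma, and our ratio condition replaces this step. Wang et al. [6] analyse the best observed incumbent when the objective is drawn from the GP. Liu [7] gives examples of linear regret for noiseless EI. Our second example uses the balance of sampling rates studied by Ryzhov [8].

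**Counting Arguments:** The closest precedent for our method is Bull [9]. In the noiseless setting, he counts high-variance queries by covering the domain and telescopes successive improvements. Such telescoping also appears in [10].

**Confidence Bounds:** Lemma 1 below is a version of known results [3], proved here for completeness. Its proof combines the likelihood factorisation of Zhdanov and Kalnishkan [11], the passage from prediction loss to confidence sets [12], and a Taylor truncation of the kernel as in [13].

## 5 Conclusion

The vanishing regret theorem for VAE BO follows from counting queries, and it survives the removal of its variance bound when the GP's data are unbiased. Theorems 1 and 2(b) hold because few evaluations are made. They do not imply that Algorithm 1 finds $x^\star$, and Appendix C shows that it need not. A general guarantee for noisy runs that spend the whole budget would require further hypotheses or a different acquisition rule.

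## A Proof of Theorem 1

### A.1 Assumptions

All constants are independent of $B$ and $\ell$.

**Assumption 1.** We have $|f|\le G_f$. Each $f_\ell$ has norm at most $R$ in the reproducing kernel Hilbert space of $\mathrm k$. Evaluations carry independent centred noise, which is either $\mathcal N(0,\sigma^2_{\rm noise})$ or bounded by $\sigma_{\rm noise}$.

Both noise conditions are listed in [1]. They are incompatible, so we allow either.

**Assumption 2.** Every fitted GP satisfies $0<g_1\le\sigma(z)\le G_1$ for all $z\in\mathcal Z$.

**Assumption 3.** For each $\ell\ge\tilde\ell$, some $z'_\ell\in\mathcal Z$ decodes to $x^\star$ with probability at least $1-\Upsilon(\ell)$. Here $\Upsilon$ is positive and decreasing, and $\int_0^L\Upsilon=o(L)$.

### A.2 Proof of Vanishing Regret

Partition $\mathcal Z$ into $m$ cells of diameter at most $g_1/\sqrt2$, and suppose the GP is fitted to $n\ge1$ points. Some cell contains $r\ge n/m$ of them; let $z$ be any point of that cell. Treat the locations as fixed, since $\sigma$ depends on nothing else. Under the GP model, each of these $r$ points $z_i$ satisfies

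$$\mathbb E\big(F(z)-F(z_i)\big)^2=2-2\mathrm k(z,z_i)\le|z-z_i|^2\le g_1^2/2 .$$

Let $\bar Y$ be the average of the $r$ noisy observations. The posterior variance is the least mean squared error of any predictor of $F(z)$. By convexity and the independence of the noise,

$$g_1^2\le\sigma^2(z)\le\mathbb E\big(F(z)-\bar Y\big)^2\le\frac{g_1^2}{2}+\frac{\lambda}{r}\le\frac{g_1^2}{2}+\frac{\lambda m}{n}.$$

Hence $n\le2\lambda m/g_1^2$. The last query of the run is chosen by a GP fitted to all earlier ones, so there are at most $1+2\lambda m/g_1^2$ queries. Each has regret between $0$ and $2G_f$. Therefore

$$0\le\mathrm{Reg}_{L,q}\le2G_f\big(1+2\lambda m/g_1^2\big).\qquad\blacksquare$$

## B Proof of Theorem 2

### B.1 Assumptions

Fix an epoch and write $h=f_\ell$. List its data as $(z_t,y_t)_{t\le n}$, with the re-encoded pairs first, so that $n\le\bar n=N_0+Lq$. Put $\varepsilon_t=y_t-h(z_t)$.

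**Assumption 4.** There is a constant $s>0$ such that every epoch admits a filtration $(\mathcal F_t)$ with the following properties.

1. $\mathcal F_{t-1}$ determines whether pair $t$ exists, whether it is a new query, and the values $z_t$ and $h(z_t)$.
2. $y_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{a\varepsilon_t}|\mathcal F_{t-1}]\le e^{a^2s^2/2}$ for all real $a$.

For an epoch's own queries this follows from Assumption 1 and Hoeffding's lemma, with $s^2=G_f^2+\sigma^2_{\rm noise}$. It is a restriction only on the re-encoded data.

### B.2 Posterior Estimates

Let $p=\delta/(8\bar nLB^2)$ and $M^2=2s^2\log(1/p)$. By Chernoff's bound, $\max_t|\varepsilon_t|\le M$ except with probability $2\bar np$.

For predictable $b_t$, the process $\exp\big(\sum_{i\le t}(2b_i\varepsilon_i-b_i^2)/(2s^2)\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality it ever reaches $1/p$ with probability at most $p$. So, except with probability $p$,

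$$\sum_{i\le t}(2b_i\varepsilon_i-b_i^2)\le M^2\quad\text{for all }t\le n.\tag{3}$$

We use (3) for two sequences per epoch. Over all epochs and budgets, the failure probabilities sum to at most $\sum_B\delta/(2B^2)<\delta$. From now on we assume that none of these failures occurs.

Let $\mu_t,\sigma_t$ describe the posterior given the first $t-1$ pairs, and let $v_t=\lambda+\sigma_t^2(z_t)$.

**Lemma 1.** *There are deterministic $\Gamma=O(\log^{d+1}B)$ and $\beta^2=R^2+M^2(\Gamma+1)/\lambda$ such that:*

*(i) $\sum_t\sigma_t^2(z_t)/v_t\le\Gamma$, and hence $\sum_t\sigma_t^2(z_t)\le(1+\lambda)\Gamma$;*

*(ii) $|h(z)-\mu_t(z)|\le\beta\sigma_t(z)$ for all $t\le n$ and $z\in\mathcal Z$.*

*Proof.* We use the factorisation of a Gaussian density into successive conditional densities. The identities it yields are algebraic, so they also hold for adaptively chosen points.

(i) Let $K$ be the kernel matrix of the data. The factorisation gives $\prod_tv_t=\det(K+\lambda I)$. Since $\sigma_t^2(z_t)/v_t=1-\lambda/v_t\le\log(v_t/\lambda)$, the sum is at most $\log\det(I+K/\lambda)$.

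Let $|z|\le\rho$ on $\mathcal Z$, and expand the kernel into positive semidefinite terms:

$$\mathrm k(z,z')=e^{-|z|^2/2}e^{-|z'|^2/2}\sum_{j\ge0}\frac{(z\cdot z')^j}{j!}.$$

Take $m=\lceil\log_2(\bar n^2e^{\rho^2})\rceil$. The terms with $j<m$ contribute to $K$ a matrix of rank at most $m^d$. Since $\sum_{j\ge m}x^j/j!\le2^{-m}e^{2x}$ for $x\ge0$, the others contribute trace at most $\bar n2^{-m}e^{\rho^2}\le1/\bar n$. Thus at most $m^d$ eigenvalues of $K$ exceed $1/\bar n$, and none exceeds $\bar n$. We may take $\Gamma=m^d\log(1+\bar n/\lambda)+1/\lambda$.

(ii) Append a noiseless observation at $z$ to the first $t-1$ pairs, giving $w=(y_1,\dots,y_{t-1},h(z))$. Let $A$ be the corresponding covariance matrix under the GP model. It is invertible because $\lambda>0$ and $\mathrm k(z,z)=1$. With $e_i=\mu_i(z_i)-h(z_i)$, the factorisation gives

$$w^\top A^{-1}w=\sum_{i<t}\frac{(\varepsilon_i-e_i)^2}{v_i}+\frac{(h(z)-\mu_t(z))^2}{\sigma_t^2(z)}.$$

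Next let $\alpha=A^{-1}w$ and $\psi=\sum_{i<t}\alpha_i\mathrm k(z_i,\cdot)+\alpha_t\mathrm k(z,\cdot)$. By the reproducing property,

$$\begin{aligned}w^\top A^{-1}w&=2\alpha^\top w-\alpha^\top A\alpha\\&=2\langle\psi,h\rangle-\|\psi\|^2+\sum_{i<t}(2\alpha_i\varepsilon_i-\lambda\alpha_i^2)\le R^2+\sum_{i<t}\frac{\varepsilon_i^2}{\lambda}.\end{aligned}$$

Put $b_i=\lambda e_i/v_i$, which is predictable and satisfies $b_i^2\le\lambda e_i^2/v_i$. Comparing the two displays and multiplying by $\lambda$,

$$\lambda\frac{(h(z)-\mu_t(z))^2}{\sigma_t^2(z)}\le\lambda R^2+\sum_{i<t}\frac{\sigma_i^2(z_i)}{v_i}\varepsilon_i^2+\sum_{i<t}(2b_i\varepsilon_i-b_i^2).$$

By (i) and (3), the right side is at most $\lambda\beta^2$. $\blacksquare$

### B.3 Proof of Vanishing Regret

**Part (a).** A query $z_t$ that passes the threshold test nearly maximises the posterior mean. Indeed, write $u=\mu_t(z_t)-\xi$ and $\sigma=\sigma_t(z_t)$. From $\mathrm{EI}(z_t)\ge\tau$ and (2) we get $(-u)_+\le\sigma\sqrt{2\log(1/\tau)}$. For any $z$, (1) gives

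$$\mu_t(z)-\xi\le\mathrm{EI}(z)\le\mathrm{EI}(z_t)\le u_++\sigma .$$

Subtracting $u$ yields $\mu_t(z)-\mu_t(z_t)\le c_\tau\sigma$, where $c_\tau=1+\sqrt{2\log(1/\tau)}$.

For $\ell\ge\tilde\ell$, take $z=z'_\ell$. Assumption 3 gives $f(x^\star)-h(z'_\ell)\le2G_f\Upsilon(\ell)$. By Lemma 1(ii) at both points and the ratio condition,

$$f(x^\star)-h(z_t)\le2G_f\Upsilon(\ell)+\big(c_\tau+(1+\kappa)\beta\big)\sigma_t(z_t).$$

Sum over each epoch using Cauchy–Schwarz and Lemma 1(i), and charge $2G_fq$ to each epoch before $\tilde\ell$:

$$\mathrm{Reg}_{L,q}\le2G_fq\Big(\tilde\ell+\sum_{\ell\le L}\Upsilon(\ell)\Big)+\big(c_\tau+(1+\kappa)\beta\big)L\sqrt{(1+\lambda)q\Gamma}.$$

This is the stated bound. It is $o(B)$ because $Lq\le4B$ and $\sum_{\ell\le L}\Upsilon(\ell)\le\int_0^L\Upsilon=o(L)$.

**Part (b).** Call a query of the current epoch *confident* if $(\beta+1)\sigma_t(z_t)\le\tau/2$. By Lemma 1(i), at most $4(1+\lambda)(\beta+1)^2\Gamma/\tau^2$ queries are not confident.

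Let $t_1<\dots<t_J$ index the confident ones. At each of them, (1) and Lemma 1(ii) give $\tau\le(h(z_t)-\xi)_++\tau/2$. Hence, for $j\ge2$,

$$h(z_{t_j})\ge\xi+\tau/2\ge y_{t_{j-1}}+\tau/2=h(z_{t_{j-1}})+\varepsilon_{t_{j-1}}+\tau/2 .$$

Telescoping gives $\sum_{j<J}(\varepsilon_{t_j}+\tau/2)\le2G_f$.

Now apply (3) with $b_t=-\tau/2$ at confident queries and $b_t=0$ elsewhere, a predictable choice. It gives $\sum_{j<J}(\varepsilon_{t_j}+\tau/4)\ge-M^2/\tau$. Subtracting, we find $J\le1+8G_f/\tau+4M^2/\tau^2$.

Thus $T_\ell=O(\tau^{-2}\log^{2d+3}B)$ uniformly in $\ell$, and $\mathrm{Reg}_{L,q}\le2G_f\sum_\ell T_\ell$ proves (b). $\blacksquare$

The argument in [1] that recovery of $x^\star$ is necessary charges $q$ steps to every epoch, so it does not conflict with (b).

## C Necessary Conditions for Vanishing Regret

One might try to strengthen the theorem by charging for the steps that the algorithm skips, or by deleting the threshold test together with Assumption 2. Both strengthenings are false.

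In the following examples $\mathcal X=\mathcal Z$ is finite, the encoder and decoder are the identity, $\lambda=1$, and the noise is uniform on $\{-1,1\}$. Assumptions 1, 3 and 4 then hold.

**Skipped steps cannot be charged.** Given $\tau$, choose $c\ge1$ with $\mathbb E(W+2-c)_+<\tau$, and $a>0$ with $\mathrm k(0,a)\le1/(c+1)$. On $\mathcal Z=\{-a,0,a\}$, consider the two objectives $c+\mathbf 1_{\{a\}}$ and $c+\mathbf 1_{\{-a\}}$. Start with $N_0>\tau^{-2}$ observations at $0$. Then

$$\mu(0)\le\xi,\qquad\sigma(0)<\tau,\qquad\mu(\pm a)\le1,\qquad\xi\ge c-1 .$$

So $\mathrm{EI}<\tau$ everywhere, no query is ever made, and Assumption 2 holds as well. The data are the same for both objectives, while the two regrets of any point sum to at least $1$. However the $Lq$ skipped steps are filled in from the data, one objective has expected regret at least $B/2$.

**The test cannot be deleted along with Assumption 2.** Take $\mathcal Z=\{0,1\}$ and $f(x)=x$. Start with one observation at each point and make all $Lq$ queries.

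Let $n_0,n_1$ be the current observation counts, $\bar y$ the vector of sample means, and $K$ the $2\times2$ kernel matrix. The posterior has covariance $\Sigma=(K^{-1}+\mathrm{diag}(n_0,n_1))^{-1}$ and mean $\bar y-\Sigma K^{-1}\bar y$. Hence $\mu$ is bounded and, for a constant $C$,

$$\sigma^2(0)\ge\frac1{Cn_0},\qquad\sigma^2(1)\le\frac1{n_1},\qquad|\mu(1)-\bar y_1|\le\frac C{\sqrt{n_1}}.$$

Since $\xi\le2$, we have $\mathrm{EI}(0)\ge\mathbb P[\mu(0)+\sigma(0)W\ge3]\ge e^{-C'n_0}$ for a constant $C'$.

Call a query of the point $1$ *exceptional* if it is made while $\xi<2$ or $\mu(1)>3/2$. Each query of $1$ returns the value $2$ with probability $1/2$, and $\bar y_1$ concentrates exponentially around $1$ by Hoeffding's inequality. The number $X$ of exceptional queries therefore has expectation $O(L)$, even if the incumbent is reset in each epoch.

At any other query of $1$, (2) gives

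$$e^{-C'n_0}\le\mathrm{EI}(0)\le\mathrm{EI}(1)\le e^{-n_1/8},$$

so $n_1\le8C'n_0$ at that time. The final counts thus satisfy $n_1\le8C'n_0+1+X$ and $n_0+n_1=Lq+2$. The regret equals $n_0-1$, so its expectation grows linearly in $B$.
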